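# Asynchronous Distributed ADMM with a Partial Barrier: Matching Lower and Upper Bounds on the Linear Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the asynchronous distributed ADMM (AD-ADMM), a master proceeds once at least $A$ of its $N$ workers have reported, subject to a delay bound $\tau$. Chang, Liao, Hong and Wang proved that the method converges linearly, and studied the effect of $\tau$ and $A$ by experiment. We determine, up to absolute constants, the best worst-case linear rate that constant penalty and proximal parameters can give. Let the local costs be smooth and strongly convex with condition number $\kappa$, let $\tau\ge2$, and let $\epsilon=1-A/N>0$. The optimal asymptotic number of iterations per constant-factor reduction of the error, counted as at least $\tau$, is
$$\Theta\big(\tau+\sqrt{\kappa\tau}+\kappa\sqrt{\epsilon\tau}+\kappa\epsilon\tau\big).$$
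In particular, for fixed $\tau$, the $\sqrt\kappa$ behavior of the synchronous ADMM survives if and only if $\epsilon=O(1/\kappa)$. The lower bound comes from two-dimensional quadratic problems on which a periodic change in the speed of the slow workers makes the iterates diverge. The upper bound allows any closed convex regularizer, and quadratic growth can replace strong convexity in it.

## I. Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^n}\ F(x)\triangleq\sum_{i=1}^N f_i(x)+h(x),\tag{1}$$
where worker $i$ holds the smooth cost $f_i$ and a master holds the convex regularizer $h$. The distributed alternating direction method of multipliers (ADMM) [1] is a standard solver for (1). When the $f_i$ are strongly convex with condition number $\kappa$, a well-chosen penalty reduces the error by a constant factor every $\Theta(\sqrt\kappa)$ iterations in the worst case [2], [3]. Each of these iterations, however, waits for the slowest worker.

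The AD-ADMM [4], [5] relaxes this requirement. The master waits for at least $A$ workers (the *partial barrier*) and hears from every worker at least once in $\tau$ iterations. Reference [4] analyzed the method under a statistical assumption on the arrivals, and [5] proved worst-case convergence with a proximal term at the master. The work closest to ours is [6], which established linear convergence. Its parameter conditions grow exponentially with $\tau$. They also require a penalty above the Lipschitz constant of the gradients, which rules out the $\sqrt\kappa$ rate. The experiments in [6] show that $A$ strongly affects the running time, but $A$ does not appear in its theorems.

Later analyses of asynchronous splitting methods use random block selection [7], [8], Markov sampling [9], or a different algorithm [10]. On the negative side, [11] found numerically that a linearized round-robin ADMM can be unstable, and [12] showed that inconsistent dual variables can prevent the convergence of a primal-dual gradient method. To our knowledge, neither a $\sqrt\kappa$ rate under worst-case arrivals nor a lower bound excluding such a rate was known for the AD-ADMM.

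We make two contributions. First, we prove a lower bound that holds for every choice of the penalty and proximal parameters. Its main ingredient is an explicit region of parameters in which the AD-ADMM diverges. Second, we prove a matching upper bound. Together they give the optimal rate as a function of $\kappa$, $\tau$ and $A/N$, and so show how far the rate in [6] can be improved.

Several of our tools have known origins. Destabilizing a system by switching between two oscillators is classical [13]. We view the AD-ADMM as an inexact primal-dual iteration [14], [15] in the metric of [16]. Our Lyapunov function is a min-max envelope of the Lagrangian, in the spirit of the envelopes in [17]–[19].

**Synopsis:** Section II recalls the algorithm. Section III states the results, Section IV proves them, and Section V concludes. The lemmas are proved in the appendices.

## II. Asynchronous Distributed ADMM

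Let $\mathcal V=\{1,\dots,N\}$. Let $\mathcal A_k\subseteq\mathcal V$ be the set of workers that arrive at master iteration $k\ge0$, and put $\mathcal A_{-1}=\mathcal V$. Let $\bar k_i$ be the last index before $k$ at which worker $i$ arrived. The parameters are $\rho>0$ and $\gamma\ge0$. The method starts from $x_0^0=x_i^0=x^0\in\operatorname{dom}h$ and arbitrary multipliers $\lambda_i^0$.

For $i\in\mathcal A_k$,
$$x_i^{k+1}=\arg\min_x\Big\{f_i(x)+x^T\lambda_i^k+\frac\rho2\|x-x_0^{\bar k_i+1}\|^2\Big\},\qquad \lambda_i^{k+1}=\lambda_i^k+\rho(x_i^{k+1}-x_0^{\bar k_i+1}).\tag{2}$$
The variables of the other workers are unchanged. The master then computes
$$x_0^{k+1}=\arg\min_x\Big\{h(x)-x^T\sum_i\lambda_i^{k+1}+\frac\rho2\sum_i\|x_i^{k+1}-x\|^2+\frac\gamma2\|x-x_0^k\|^2\Big\}\tag{3}$$
and sends it to the workers in $\mathcal A_k$. This is Algorithm 1 of [6], written from the master's side.

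**Assumption 1** (Partial barrier and bounded delay). For every $k\geq0$, $|\mathcal A_k|\ge A$ and $\mathcal A_k\cup\dots\cup\mathcal A_{k+\tau-1}=\mathcal V$.

If $A=N$ or $\tau=1$, the method is synchronous.

## III. The Optimal Linear Convergence Rate

**Assumption 2.** Each $f_i$ is convex with an $L$-Lipschitz gradient, and $h$ is proper, closed and convex. Problem (1) has a nonempty solution set $\mathcal X^\star$, with optimal value $F^\star$.

We consider two curvature conditions, with $0<\sigma^2\le L$.

**Assumption 3.** Each $f_i$ is $\sigma^2$-strongly convex.

**Assumption 4.** $F(x)-F^\star\ge\frac{N\sigma^2}2\operatorname{dist}^2(x,\mathcal X^\star)$ for all $x$.

Assumption 3 implies Assumption 4. By Hoffman's bound [20], Assumption 4 also holds, with a suitable modulus, for the second class treated in [6], where $h=0$ and each $f_i$ is a strongly convex function of a linear image of $x$. Throughout, we write
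$$\kappa=\frac L{\sigma^2},\qquad \epsilon=1-\frac AN,\qquad \ell=\frac L\rho,\qquad m=\frac{\sigma^2}\rho,\qquad g=1+\frac\gamma{N\rho}.$$

Fix $N,A,\tau,L,\sigma^2$. Define the *time constant* $T(\rho,\gamma)$ as the infimum of the numbers $T\ge\tau$ such that
$$\|x_0^k-x^\star\|=O(e^{-k/T})$$
for every problem, initial point and schedule satisfying Assumptions 1–3. The implied constant may depend on the run. Set $T(\rho,\gamma)=\infty$ if there is no such $T$. The convention $T\ge\tau$ reflects that a worker can stay silent for $\tau-1$ iterations. Let $T^\star=\inf_{\rho>0,\gamma\ge0}T(\rho,\gamma)$.

**Theorem 1.** *There are absolute constants $c_0,C_0>0$ such that, whenever $1\le A<N$, $\tau\ge2$ and $\kappa\ge1$,*
$$c_0T_0\le T^\star\le C_0T_0,\qquad T_0\triangleq\tau+\sqrt{\kappa\tau}+\kappa\sqrt{\epsilon\tau}+\kappa\epsilon\tau.\tag{4}$$

The theorem rests on a divergence result and a convergence result.

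**Theorem 2.** *There is an absolute constant $C_1$ with the following property. Let $1\le A<N$ and $\tau\ge2$, and suppose that*
$$C_1\chi\le\frac L\rho\le\frac{\epsilon\kappa\chi}{C_1},\qquad\text{where }\ \chi\triangleq\max\Big\{1,\sqrt{\frac g{\epsilon\tau}}\Big\}.\tag{5}$$
*Then there are a problem and a periodic schedule satisfying Assumptions 1–3, and an initial point with all $\lambda_i^0=0$, for which $\limsup_k\|x_0^k-x^\star\|^{1/k}>1$. The problem has $n=2$ and quadratic $f_i$, and $h$ is the indicator function of a line.*

To state the convergence result, let $f_i^*$ be the conjugate of $f_i$, and put
$$\mathcal E_0=F(x^0)-F^\star+N\max_i\big\{f_i(x^0)+f_i^*(-\lambda_i^0)+(\lambda_i^0)^Tx^0\big\}.$$
This quantity is finite under Assumption 3. It equals $F(x^0)-F^\star$ when $\lambda_i^0=-\nabla f_i(x^0)$.

**Theorem 3.** *There are absolute constants $C_2,C_3$ with the following property. Suppose that Assumptions 1, 2 and 4 hold, that $\mathcal E_0<\infty$, and that*
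$$\rho\le L,\qquad\gamma\ge3N\rho+C_2\,\frac{(N-A)\tau L^2}\rho.\tag{6}$$
*Then, for all $k$,*
$$N\sigma^2\operatorname{dist}^2(x_0^k,\mathcal X^\star)\le C_3\Big(1+\frac{\tau L\sigma^2}{\rho^2}\Big)\exp\Big(-\frac k{C_3T_1}\Big)\mathcal E_0,\qquad T_1\triangleq\frac{\tau L}\rho+\frac{N\rho+\gamma}{N\sigma^2}.\tag{7}$$

We note three consequences.

*Acceleration.* For fixed $\tau\ge2$, (4) reads $T^\star=\Theta(\sqrt\kappa+\kappa\sqrt\epsilon)$. The synchronous order $\sqrt\kappa$ is therefore kept exactly when $\epsilon=O(1/\kappa)$. Allowing a single worker to be one iteration late ($A=N-1$, $\tau=2$) already gives $T^\star=\Theta(\sqrt\kappa+\kappa/\sqrt N)$.

*Running time.* Suppose that an asynchronous iteration lasts one unit of time, so that a worker's job takes up to $\tau$ units. Waiting for all workers then has worst-case time constant $\Theta(\tau\sqrt\kappa)$. By (4), the ratio of the asynchronous to the synchronous time constant is of order
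$$\kappa^{-1/2}+\tau^{-1/2}+\sqrt{\epsilon\kappa/\tau}+\epsilon\sqrt\kappa .$$
For large $\kappa$ and $\tau$, the optimally tuned AD-ADMM thus wins in the worst case when $\epsilon\ll\min\{\tau/\kappa,\kappa^{-1/2}\}$. It loses when $\epsilon\gg\min\{\tau/\kappa,\kappa^{-1/2}\}$.

*The proximal parameter.* Condition (6) is linear in $\tau$, and its order cannot be lowered in general. Let $\epsilon\kappa\ge C_1^2$ and $L/\rho\ge C_1\max\{1,(\epsilon\tau)^{-1/2}\}$. Then (5) holds when $N\rho+\gamma=(N-A)\tau L^2/(C_1^2\rho)$, which is within a constant factor of the threshold in (6).

These results concern iteration (2)–(3) with constant parameters and worst-case schedules. We have not optimized the absolute constants, and the values given by the proofs are large.

## IV. Proofs of Theorems

### A. Preliminaries and Key Lemmas

Put $\phi_i=f_i/\rho$, $\psi=(h-F^\star)/(N\rho)$ and $z^k=x_0^k$. A worker with scaled multiplier $y=-\lambda_i/\rho$ that receives $\hat z$ computes $x_i=u$ and $\lambda_i=-\rho y^+$, where
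$$y^+=\nabla\phi_i(u),\qquad u=\hat z+y-y^+.\tag{8}$$
We call $x_i+\lambda_i/\rho=\hat z-(2y^+-y)$ its *message*. The optimality condition of (3) is
$$0\in\partial\psi(z^{k+1})+g(z^{k+1}-z^k)+\frac1N\sum_i\big(z^k-x_i^{k+1}-\lambda_i^{k+1}/\rho\big).\tag{9}$$

**1) A family of test problems.** Let $A<N$ and $\tau\ge2$. Call $\min\{N-A,\lfloor N/2\rfloor\}$ of the workers *slow* and the others *fast*. The fraction $\epsilon'$ of slow workers satisfies $\epsilon/3\le\epsilon'\le\min\{\epsilon,1/2\}$. Put $\alpha=\epsilon'/g\le1/2$.

Let $n=2$, and let $h$ be the indicator function of the line spanned by $e_1=(1,0)$. For $\theta\in(0,1)$ and $L'\in[\sigma^2,L]$, put $a=(\sqrt\theta,\sqrt{1-\theta})$ and
$$f_i(x)=\frac{\sigma^2}2\|x\|^2\ \ (i\text{ fast}),\qquad f_i(x)=\frac{\sigma^2}2\|x\|^2+\frac{L'-\sigma^2}2(a^Tx)^2\ \ (i\text{ slow}).$$
Assumptions 2 and 3 hold, and $x^\star=0$.

The iterations are divided into *rounds* of length at most $\tau$. The fast workers arrive at every iteration, and the slow workers arrive at the last iteration of each round. Thus Assumption 1 holds. Workers of the same type get the same initial multiplier.

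The master's iterate stays on the line, and we identify it with its first coordinate. Write the scaled multiplier of a slow worker as $\sqrt\theta\,y\,a+\sqrt{1-\theta}\,y'a^\perp$, where $a^\perp=(\sqrt{1-\theta},-\sqrt\theta)$. Let $y''$ be the first coordinate of the scaled multiplier of a fast worker. Since $e_1=\sqrt\theta\,a+\sqrt{1-\theta}\,a^\perp$, (8) becomes
$$y^+=t_1(y+\hat z),\qquad y'^+=t_0(y'+\hat z),\qquad y''^+=t_0(y''+\hat z),\tag{10}$$
where $t_1=L'/(L'+\rho)$ and $t_0=m/(1+m)$.

Put $q=2y^+-y$, and define $q'$ and $q''$ likewise. The first coordinate of a slow message is
$$c=\hat z-\theta q-(1-\theta)q'.\tag{11}$$
Let $c^{k+1}$ be the value of $c$ that the master holds at iteration $k$, after the arrivals. Then (9) gives
$$z^{k+1}=z^k-\alpha(z^k-c^{k+1})-\frac{1-\epsilon'}g\,q''_k.\tag{12}$$

This family yields two bounds on the time constant.

**Lemma 1.** *If $A<N$, $\tau\ge2$ and $m\le1/4$, then $T(\rho,\gamma)\ge(g+\epsilon\tau)/(48m)$.*

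**Proof:** See Appendix A. ∎

**Lemma 2.** *If $A<N$, $\tau\ge2$ and $\kappa>1$, then $T(\rho,\gamma)\ge\tau\ell$.*

**Proof:** See Appendix B. ∎

**2) The AD-ADMM as an inexact primal-dual method.** For the rest of this subsection, assume the hypotheses of Theorem 3 with $C_2=5\cdot10^7$. Then $\ell\ge1$ and $g\ge4$. Put
$$H=\lceil4\ell\rceil\tau\le5\ell\tau,\qquad\delta=\epsilon\ell H/g\le10^{-7}.$$

We index a worker's computation by the time at which it *starts*. Let $y_i^0=-\lambda_i^0/\rho$. If $i\in\mathcal A_{k-1}$, let $y_i^{k+1}$ be the result of (8) with $(y,\hat z)=(y_i^k,z^k)$. Otherwise let $y_i^{k+1}=y_i^k$. Also put $z^{-1}=z^0$ and $y_i^{-1}=y_i^0$.

Let $j=j(i,k)$ be the starting time of the last computation that worker $i$ has delivered by iteration $k$, with $j=-1$ if there is none. It has three properties:

- $k-2\tau<j\le k$;
- $j=k$ if $i\in\mathcal A_{k-1}\cap\mathcal A_k$;
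- worker $i$ starts at most one computation at the times $j+1,\dots,k$.

The message held by the master is $z^j-(2y_i^{j+1}-y_i^j)$. With a bar denoting the average over $i$, (9) becomes
$$-g(z^{k+1}-z^k)-(2\bar y^{k+1}-\bar y^k)-\xi^k\in\partial\psi(z^{k+1}),\tag{13}$$
where
$$\xi^k=\frac1N\sum_i\Big[(y_i^{j+1}-y_i^{k+1})+(y_i^{j+1}-y_i^j)-(y_i^{k+1}-y_i^k)+(z^k-z^j)\Big].\tag{14}$$
At most $2\epsilon N$ of the summands are nonzero.

For $v=(v_1,\dots,v_N)$, write $|v|^2=\frac1N\sum_i\|v_i\|^2$. On pairs $w=(z,y)$, use the inner product whose norm is
$$\|w\|_G^2=g\|z\|^2+2z^T\bar y+|y|^2=(g-1)\|z\|^2+\frac1N\sum_i\|z+y_i\|^2.$$
Since $g\ge4$,
$$\tfrac12(g\|z\|^2+|y|^2)\le\|w\|_G^2\le\tfrac32(g\|z\|^2+|y|^2).\tag{15}$$

Define
$$\mathcal L(x,v)=\psi(x)+\frac1N\sum_i\big[v_i^Tx-\phi_i^*(v_i)\big],\qquad D_i(x,v_i)=\phi_i(x)+\phi_i^*(v_i)-v_i^Tx\ge0 .$$
Then $\max_v\mathcal L(x,v)=\Phi(x)\triangleq(F(x)-F^\star)/(N\rho)$, and $\Phi\ge\frac m2\operatorname{dist}^2(\cdot,\mathcal X^\star)$. The function $D_i(x,\cdot)$ is $\frac1\ell$-strongly convex and vanishes at $\nabla\phi_i(x)$. Hence
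$$\|v_i-v_i'\|^2\le4\ell\big[D_i(x,v_i)+D_i(x,v_i')\big].\tag{16}$$

Let $w^k=(z^k,y^k)$. We measure the effect of asynchrony by
$$\beta_k=\frac2N\sum_{i\notin\mathcal A_{k-1}}D_i(z^k,y_i^k),\qquad \varepsilon_k=\beta_k+\frac{2H}g\|\xi^k\|^2 .$$

**Lemma 3.** *For every $w=(x,v)$ at which $\mathcal L$ is finite,*
$$\begin{aligned}\mathcal L(z^{k+1},v)-\mathcal L(x,y^{k+1})+\frac{|v-y^{k+1}|^2}{4\ell}\le{}&\tfrac12\|w^k-w\|_G^2-\tfrac12\|w^{k+1}-w\|_G^2\\&-\tfrac12\|w^{k+1}-w^k\|_G^2+\beta_k+(\xi^k)^T(x-z^{k+1}).\end{aligned}\tag{17}$$

**Proof:** See Appendix C. ∎

For fixed $w$, consider
$$Q(x,v;w)=H\mathcal L(x,v)+\tfrac12\|w-(x,v)\|_G^2 .$$
This function is $g$-strongly convex in $x$. It is $(H/\ell-1)$-strongly concave in $v$ with respect to $|\cdot|$, and $H/\ell-1\ge3$. It therefore has a unique saddle point $\hat w=(\hat x,\hat v)$.

Let $\Psi(w)$ be the saddle value, and let $r(w)=\|w-\hat w\|_G$. We write $\Psi_k$, $r_k$ and $\hat w^k$ for these quantities at $w^k$.

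**Lemma 4.** *Let $\Lambda=1+2g/(mH)$. For every $w=(z,y)$,*
$$\tfrac14r(w)^2\le\Psi(w)\le\Lambda\, r(w)^2,\qquad\operatorname{dist}^2(z,\mathcal X^\star)\le4\Big(\frac1{mH}+\frac1{g-1}\Big)\Psi(w).$$

**Proof:** See Appendix D. ∎

**Lemma 5.** *For all $k\ge0$,*
$$\Psi_{k+1}\le\Psi_k-\frac{r_{k+1}^2}{8H}+\varepsilon_k.\tag{18}$$
*Moreover, if $0\le t\le t'\le t+2H$, then*
$$g\max_{t\le j,k\le t'}\|z^j-z^k\|^2\le600\Big(r_t^2+\sum_{k=t}^{t'-1}\varepsilon_k\Big).\tag{19}$$

**Proof:** See Appendix E. ∎

The last lemma bounds the errors $\varepsilon_k$ by the recent movement of the master. Let *block* $s$ consist of the iterations $sH\le k<(s+1)H$. Define
$$E_s=\sum_{k\in\text{block }s}\varepsilon_k,\qquad\Omega_s=g\max_{sH\le j,k\le(s+1)H}\|z^j-z^k\|^2,\qquad B_s=\frac g\ell\max_iD_i(z^{sH},y_i^{sH}).$$
Put $U_s=B_s+\Omega_s$ and $U_{-1}=E_{-1}=0$.

**Lemma 6.** *For all $s\ge0$, $\ B_{s+1}\le\frac18B_s+2\Omega_s\ $ and $\ E_s\le5\delta(U_s+U_{s-1})$.*

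**Proof:** See Appendix F. ∎

### B. Proof of Theorem 1

We use Theorems 2 and 3, which are proved below.

*Lower bound.* Fix $(\rho,\gamma)$ and write $T=T(\rho,\gamma)$. Note that $T_0\le4\kappa\tau$ and $m=\ell/\kappa$. If $\kappa=1$, then $T\ge\tau\ge T_0/4$. If $\kappa>1$ and $m>1/4$, then Lemma 2 gives $T\ge\tau\ell>\kappa\tau/4\ge T_0/16$.

In the remaining case both Lemma 1 and Lemma 2 apply. Since $g\ge1$ and $g+\epsilon\tau\ge\epsilon\tau\chi^2$, they give
$$T\ge\tau\ell,\qquad T\ge\frac\kappa{48\ell},\qquad T\ge\frac{\kappa\epsilon\tau\chi^2}{48\ell}.\tag{20}$$
The first two bounds imply $T\ge\sqrt{\kappa\tau/48}$. There are now three possibilities.

- If $\ell<C_1\chi$, the third bound gives $T\ge\kappa\epsilon\tau\chi/(48C_1)$.
- If $\ell>\epsilon\kappa\chi/C_1$, the first bound gives $T\ge\kappa\epsilon\tau\chi/C_1$.
- Otherwise (5) holds, and $T=\infty$ by Theorem 2.

Finally, $\epsilon\tau\chi\ge\max\{\epsilon\tau,\sqrt{\epsilon\tau}\}$ and $T\ge\tau$. So $T$ is at least an absolute constant times each term of $T_0$.

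*Upper bound.* Put $\bar\tau=\tau(1+\epsilon\kappa)$. Choose $\rho$ so that $\ell=\max\{1,\sqrt{\kappa/\bar\tau}\}$, and choose $\gamma$ with equality in (6). Then $g=4+C_2\epsilon\tau\ell^2$, and
$$T_1=\tau\ell+\frac{g\kappa}\ell\le C_2\Big(\bar\tau\ell+\frac\kappa\ell\Big)\le C_2\big(\bar\tau+2\sqrt{\kappa\bar\tau}\big)\le2C_2T_0 .$$
Theorem 3 gives $T^\star\le C_0T_0$. ∎

### C. Proof of Theorem 2

We show that on the test problems the master's iterate and the slow multiplier form an almost undamped oscillator. Its frequency depends on the round length, and changing that length every quarter turn increases the amplitude.

Take $L'=L$, $z^0=1$, $\lambda_i^0=0$ and $\theta=\vartheta^2$. Here $\vartheta\in(0,1/2]$ is a small absolute constant, fixed at the end. Put $C_1=8/\vartheta^2$. All constants in $O(\cdot)$ are absolute and do not depend on $\vartheta$.

*Step 1: Two round lengths.* Let $p=\lfloor\frac12\min\{\tau,1/\alpha\}\rfloor\ge1$. We use rounds of length $P\in\{p,2p\}$, both of which are at most $\tau$. Since $\chi^{-2}=\min\{1,\epsilon\tau/g\}$, we have
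$$\frac1{12\chi^2}\le p\alpha\le\frac1{2\chi^2}\le\frac12.$$
Define
$$\nu_P=1-\alpha-(1-\alpha)^P,\qquad\mu_P=\frac{\alpha+\nu_P}{1+\nu_P},\qquad\omega=\sqrt{\theta\mu_p},\qquad\varrho_P=\sqrt{\mu_P/\mu_p}.$$

Let $b=(1-\alpha)^p\in[\frac12,1-\alpha]$ and $X=2-\alpha-b\in[1,\frac32]$. Then $\mu_p=(1-b)/X$ and $\frac34p\alpha\le1-b\le p\alpha$. It follows that
$$\frac{p\alpha}2\le\mu_p\le p\alpha,\qquad0\le\nu_P\le\min\Big\{\frac34,\,4\mu_p\Big\},\qquad\varrho_{2p}^2=\frac{(1+b)X}{X+b(1-b)}\in\Big[\frac65,2\Big].\tag{21}$$
In particular, $\vartheta/(5\chi)\le\omega\le\vartheta$.

Condition (5) says that $1/\ell\le1/(C_1\chi)$ and $m\le\epsilon\chi/C_1$. The second inequality gives $pm/g\le3p\alpha\chi/C_1\le3/(2C_1\chi)$. Therefore
$$1/\ell\le\vartheta\omega,\qquad pm/g\le\vartheta\omega.\tag{22}$$

*Step 2: One round.* Put $Y=\omega y$. Let $M$ bound all values of $|z^k|$ and $|Y|$ from time $0$ to the end of the round under consideration.

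By (10) and induction, $|y'|,|y''|\le mM$. Hence $|q'|,|q''|\le3mM$, and also $|q|\le3M/\omega$. Let $\tilde c=\hat z-\theta q$ be the message (11) without its last term, with initial value $\tilde c^0=1$. Then (12) becomes
$$z^{k+1}=z^k-\alpha(z^k-\tilde c^{k+1})+\zeta^k,\qquad|\zeta^k|\le3mM/g.\tag{23}$$

Let $z$, $y$ and $d=z-\tilde c$ be the values at the start of a round of length $P$, and write $\nu=\nu_P$. The first $P-1$ iterations use the old $\tilde c$. After $j\le P-1$ of them, the iterate is
$$z-\big(1-(1-\alpha)^j\big)d+O(\vartheta\omega M).\tag{24}$$
The last iteration uses $\tilde c^+=z-\theta q$. So the values at the end of the round are
$$z^+=z-\nu d-\alpha\theta q+\zeta,\qquad d^+=-\nu d+(1-\alpha)\theta q+\zeta,\tag{25}$$
where $|\zeta|\le3PmM/g\le6\vartheta\omega M$.

Initially $d=0$, and $\nu\le3/4$ in every round. Thus $|d|\le4(3\theta/\omega+6\vartheta\omega)M$ at the start and end of every round so far. Since $\theta\mu_p=\omega^2$, this gives $\mu_p|d|=O(\omega M)$. Moreover, $1-(1-\alpha)^j\le2p\alpha\le4\mu_p$ and $\alpha\le2\mu_p$. By (24) and (25), every iterate of the round is therefore within $O(\omega M)$ of $z$.

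We eliminate $d$ by putting
$$\tilde z=z-\frac\nu{1+\nu}\,d=z+O(\omega M),$$
with $\tilde z^+$ defined using the same $\nu$. Then (25) gives
$$\tilde z^+=\tilde z-\mu_P\theta q+\frac\zeta{1+\nu}.$$
By (10), (22) and $\omega\le\vartheta$,
$$Y^+=Y+\omega z-\frac{Y+\omega z}{1+\ell}=Y+\omega\tilde z+O(\vartheta\omega M).$$
Also $\omega q=2Y^+-Y=Y+O(\omega M)$ and $\mu_P\theta=\varrho_P^2\omega^2$. Combining these relations, we obtain
$$\begin{pmatrix}\tilde z^+\\Y^+\end{pmatrix}=e^{\omega J_P}\begin{pmatrix}\tilde z\\Y\end{pmatrix}+O(\vartheta\omega M),\qquad J_P=\begin{pmatrix}0&-\varrho_P^2\\1&0\end{pmatrix}.\tag{26}$$

*Step 3: One cycle.* A *phase* consists of $\lceil\pi/(2\varrho_P\omega)\rceil$ rounds of length $P$. The matrices $e^{uJ_P}$, $u\in\mathbb R$, have Euclidean operator norm at most $\varrho_P\le\sqrt2$. At $u=\pi/(2\varrho_P)$ they map $(z,Y)$ to $(-\varrho_PY,\,z/\varrho_P)$.

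A phase has $O(1/\omega)$ rounds, so the errors in (26) add up to $O(\vartheta M)$, where $M$ now covers the whole phase. Rounding the number of rounds and passing between $z$ and $\tilde z$ contribute $O(\omega M)=O(\vartheta M)$.

A *cycle* is a phase with $P=p$ followed by a phase with $P=2p$. Our schedule repeats this cycle forever. With $\varrho=\varrho_{2p}$, and $M$ covering the whole cycle, a cycle maps
$$(z,Y)\ \mapsto\ (-\varrho z,\,-Y/\varrho)+O(\vartheta M).\tag{27}$$
During the cycle, all values of $|z^k|$ and $|Y|$ are at most $\sqrt2\,\|(z,Y)\|+O(\vartheta M)$.

*Step 4: Growth.* We claim that at the start of each cycle $|Y|\le|z|$, and all earlier values of $|z^k|$ and $|Y|$ are at most $3|z|$. This holds initially.

Suppose that it holds for some cycle, and let $M$ be the maximum of these values up to the end of that cycle. Step 3 gives $M\le\max\{3|z|,\,2|z|+O(\vartheta M)\}$. Hence $M\le3|z|$ if $\vartheta$ is small enough. Since $\varrho\ge\sqrt{6/5}>1.09$, (27) shows that, for small enough $\vartheta$, the cycle ends with
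$$|z_{\rm end}|\ge1.05|z|,\qquad|Y_{\rm end}|\le|z|.$$
This proves the claim for the next cycle. Thus $|z|$ grows by a factor of at least $1.05$ in every period of the schedule. ∎

### D. Proof of Theorem 3

Let $P_s=\Psi_{sH}$. Put $\Gamma_s=\frac1H\sum_{k\in\text{block }s}r_{k+1}^2$ and $\Gamma_{-1}=r_0^2$. Summing (18) over block $s$ gives
$$P_{s+1}\le P_s-\Gamma_s/8+E_s.$$
By (18) and Lemma 4, each $k$ in the block satisfies $P_{s+1}\le\Psi_{k+1}+E_s\le\Lambda r_{k+1}^2+E_s$. Averaging over $k$ gives $P_{s+1}\le\Lambda\Gamma_s+E_s$. With $\eta=1+1/(16\Lambda)\le2$, the two bounds combine to
$$\eta P_{s+1}\le P_s-\Gamma_s/16+2E_s.\tag{28}$$

For $s\ge1$, choose $t\in\{(s-1)H+1,\dots,sH\}$ with $r_t^2\le\Gamma_{s-1}$. For $s=0$, choose $t=0$. Applying (19) with $t'=(s+1)H$ yields
$$\Omega_s\le600(\Gamma_{s-1}+E_{s-1}+E_s).\tag{29}$$

Fix $K\geq0$, and write $[V]=\sum_{s=0}^K\eta^sV_s$ for any sequence $V$. Lemma 6 and (29) give
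$$[B]\le B_0+\tfrac14[B]+4[\Omega],\qquad[E]\le15\delta[U],\qquad[\Omega]\le600\big(r_0^2+2[\Gamma]+3[E]\big).$$
The first inequality implies $[U]\le2B_0+7[\Omega]$. Hence
$$[E]\le30\delta B_0+63000\,\delta\big(r_0^2+2[\Gamma]+3[E]\big).$$
Since $\delta\le10^{-7}$, we get
$$[E]\le31\delta B_0+r_0^2+[\Gamma]/64.\tag{30}$$

Multiply (28) by $\eta^s$, sum over $s\le K$, and use (30). This gives
$$\eta^{K+1}P_{K+1}+[\Gamma]/32\le R\triangleq P_0+62\delta B_0+2r_0^2 .$$
By (30) again, $[E]\le R$. As $K$ is arbitrary, every $k$ in block $s$ satisfies
$$\Psi_k\le P_s+E_s\le2R\eta^{-s}\le4R\exp\Big(-\frac k{32\Lambda H}\Big).\tag{31}$$

It remains to bound $R$. Put $D^0=\max_iD_i(z^0,y_i^0)$, so that $\Phi(z^0)+D^0=\mathcal E_0/(N\rho)$. By (16) and $H\ge4\ell$,
$$P_0\le\sup_vQ(z^0,v;w^0)=\sup_v\Big\{H\Phi(z^0)-\frac HN\sum_iD_i(z^0,v_i)+\tfrac12|y^0-v|^2\Big\}\le H\Phi(z^0)+2\ell D^0 .$$
Also $\delta B_0=\epsilon HD^0$ and $r_0^2\le4P_0$. Hence $R\le71H\mathcal E_0/(N\rho)$.

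Finally, $\Lambda H=H+2g/m\le5T_1$ and $mH\le5\tau L\sigma^2/\rho^2$. Inserting (31) into the distance bound of Lemma 4 proves (7). ∎

## V. Conclusions

For smooth, strongly convex local costs, $A<N$ and $\tau\ge2$, the optimal worst-case time constant of the AD-ADMM with constant parameters is of order $\tau+\sqrt{\kappa\tau}+\kappa\sqrt{\epsilon\tau}+\kappa\epsilon\tau$. The exponential dependence on the delay in [6] can thus be removed, and a sufficiently high partial barrier preserves the square-root dependence on the condition number. No choice of the two parameters improves on this order. Whether time-varying parameters can do better is left open.

## Appendix A: Proof of Lemma 1

Use the test problem with $L'=\sigma^2$, $z^0=1$, $\lambda_i^0=0$, and all rounds of length $\tau$. By (10), the multipliers remain nonnegative as long as the iterates do. Every message then satisfies
$$\hat z-(2y^+-y)=(1-2t_0)(y+\hat z)\ge(1-2m)\hat z.$$

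Let $u=2m/\big(g+\epsilon'(\tau-1)/2\big)\le1/2$ and $\varsigma=1-u$. We show by induction that $z^k\ge\varsigma^{k+\tau}$. This is clear for $k=0$.

The slow message used at iteration $k$ is either the initial value $1$ or was computed from some $z^j$ with $j\le k-\tau+1$. Thus $c^{k+1}\ge(1-2m)\varsigma^{k+1}$. By (9), $z^{k+1}$ equals $(1-1/g)z^k$ plus $1/g$ times the average message. Therefore
$$z^{k+1}\ge\varsigma^{k+\tau}\Big[1-\frac1g+\frac{1-2m}g\big(1+\epsilon'(\varsigma^{1-\tau}-1)\big)\Big]\ge\varsigma^{k+\tau}\Big[1-\frac{2m}g+\frac{\epsilon'(\tau-1)u}{2g}\Big]=\varsigma^{k+\tau+1}.$$
Here we used $\varsigma^{1-\tau}\ge1+(\tau-1)u$ and $1-2m\ge1/2$.

Since $\varsigma\ge e^{-2u}$, we get $T(\rho,\gamma)\ge1/(2u)$. The lemma follows from $\epsilon'(\tau-1)/2\ge\epsilon\tau/12$. ∎

## Appendix B: Proof of Lemma 2

Use the test problem with $z^0=0$, $y=1$ and $y'=y''=0$ initially. Let round $0$ have length $1$, and let all later rounds have length $\tau$. The initial value of $c$ is then never used. So round $0$ has the same effect as a round of length $\tau$ started with $c=0$.

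Let $z_j$ be the iterate at the start of round $j$, and let $Z(s)=\sum_jz_js^j$. By (11), the slow message of round $j$ is $z_j-q_j'-\iota_j$, where $\iota_j=\theta(q_j-q_j')$.

Regard $(\iota_j)$ as an input. Equations (10) and (12) then define a linear time-invariant system, from round to round, with state $(z,c,y',y'')$. It starts at rest, and its coefficients depend on neither $\theta$ nor $L'$. Hence
$$Z(s)=-W(s)\sum_j\iota_js^j$$
for a rational function $W$ that is independent of $\theta$ and $L'$. Since $z_1=-\alpha\iota_0$, we have $W(s)=\alpha s+O(s^2)$, so $W\not\equiv0$.

From (10),
$$\sum_jq_js^j=\frac{2t_1-1+t_1(2-s)Z(s)}{1-t_1s},\qquad\sum_jq_j's^j=\frac{t_0(2-s)Z(s)}{1-t_0s}.$$
Solving for $Z$ gives
$$Z(s)=\frac{-\theta(2t_1-1)W(s)}{1-t_1s+\theta\widetilde W(s)},\qquad\widetilde W(s)=\frac{(t_1-t_0)(2-s)W(s)}{1-t_0s}.$$

Choose $L'\in(\sigma^2,L)$ so that $t_1\ne1/2$ and $1/t_1$ is neither a zero nor a pole of $W$. This excludes only finitely many values of $L'$. The function $\widetilde W$ is then analytic near $1/t_1$.

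By the implicit function theorem, for small $\theta>0$ the denominator has a zero $s_\theta$, and $s_\theta\to1/t_1$ as $\theta\to0$. The numerator does not vanish there. So $s_\theta$ is a pole of $Z$, and $\limsup_j|z_j|^{1/j}\ge1/|s_\theta|$.

It follows that $e^{-\tau/T(\rho,\gamma)}\ge1/|s_\theta|$. Letting $\theta\to0$ and then $L'\to L$ gives $\tau/T(\rho,\gamma)\le\log(1+1/\ell)\le1/\ell$. ∎

## Appendix C: Proof of Lemma 3

Let $\Delta$ denote the increment from $k$ to $k+1$. By (13) and the convexity of $\psi$,
$$\mathcal L(z^{k+1},y^{k+1})-\mathcal L(x,y^{k+1})\le(g\Delta z+\Delta\bar y+\xi^k)^T(x-z^{k+1}).\tag{32}$$

Put $I_i=(v_i-y_i^{k+1})^Tz^{k+1}-\phi_i^*(v_i)+\phi_i^*(y_i^{k+1})$. The average of the $I_i$ is $\mathcal L(z^{k+1},v)-\mathcal L(z^{k+1},y^{k+1})$.

If $i\in\mathcal A_{k-1}$, then (8) gives $z^k-\Delta y_i\in\partial\phi_i^*(y_i^{k+1})$. By the strong convexity of $\phi_i^*$,
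$$I_i\le(\Delta z+\Delta y_i)^T(v_i-y_i^{k+1})-\frac1{2\ell}\|v_i-y_i^{k+1}\|^2 .$$

If $i\notin\mathcal A_{k-1}$, then $\Delta y_i=0$, and (16) gives
$$\begin{aligned}I_i&=\Delta z^T(v_i-y_i^{k+1})+D_i(z^k,y_i^k)-D_i(z^k,v_i)\\&\le(\Delta z+\Delta y_i)^T(v_i-y_i^{k+1})+2D_i(z^k,y_i^k)-\frac1{4\ell}\|v_i-y_i^{k+1}\|^2 .\end{aligned}$$

Average these bounds over $i$ and add (32). The terms containing increments sum to $\langle\Delta w,\,w-w^{k+1}\rangle_G$. This equals the sum of the three squared-norm terms on the right of (17). ∎

## Appendix D: Proof of Lemma 4

The first-order conditions at the saddle point give, for all $x$ and $v$,
$$H\mathcal L(x,\hat v)\ge H\mathcal L(\hat w)+\langle w-\hat w,(x-\hat x,0)\rangle_G,\qquad H\mathcal L(\hat x,v)\le H\mathcal L(\hat w)+\langle w-\hat w,(0,v-\hat v)\rangle_G.\tag{33}$$

Let $v_i^\circ=\nabla\phi_i(\hat x)$, so that $\mathcal L(\hat x,v^\circ)=\Phi(\hat x)$. Strong concavity in $v$ gives
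$$\Psi(w)\ge H\Phi(\hat x)+\tfrac12\|w-(\hat x,v^\circ)\|_G^2+\tfrac12|\hat v-v^\circ|^2 .$$
The last two terms sum to at least $r^2/4$, so $\Psi\ge r^2/4$. The same inequality implies
$$\Psi(w)\ge\frac{mH}2\operatorname{dist}^2(\hat x,\mathcal X^\star)+\frac{g-1}2\|z-\hat x\|^2.\tag{34}$$
The distance bound follows from (34) and the triangle inequality.

Now let $x$ be the projection of $\hat x$ onto $\mathcal X^\star$. Then $\mathcal L(x,\hat v)\le\Phi(x)=0$. By (33), $H\mathcal L(\hat w)\le r\sqrt g\operatorname{dist}(\hat x,\mathcal X^\star)$. Using (34), we obtain
$$\Psi=H\mathcal L(\hat w)+\frac{r^2}2\le r\sqrt{\frac{2g\Psi}{mH}}+\frac{r^2}2\le\frac\Psi2+\frac{gr^2}{mH}+\frac{r^2}2 .$$
Hence $\Psi\le\Lambda r^2$. ∎

## Appendix E: Proof of Lemma 5

*Proof of (18).* Take $w=(\hat x^k,\hat v^{k+1})$, which mixes two consecutive saddle points. The saddle property gives $\Psi_{k+1}\le Q(w;w^{k+1})$ and $\Psi_k\ge Q(w;w^k)$. Thus
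$$\Psi_{k+1}-\Psi_k\le\tfrac12\|w^{k+1}-w\|_G^2-\tfrac12\|w^k-w\|_G^2.$$
By Lemma 3 and $1/(4\ell)\ge1/H$,
$$\begin{aligned}\Psi_{k+1}-\Psi_k\le{}&\mathcal L(\hat x^k,y^{k+1})-\mathcal L(z^{k+1},\hat v^{k+1})-\frac1H|y^{k+1}-\hat v^{k+1}|^2\\&-\frac{g-1}2\|z^{k+1}-z^k\|^2+\beta_k+(\xi^k)^T(\hat x^k-z^{k+1}).\end{aligned}\tag{35}$$

We bound the two Lagrangian values. From $Q(\hat x^k,y^{k+1};w^k)\le\Psi_k$,
$$H\mathcal L(\hat x^k,y^{k+1})\le\Psi_k-\frac{g-1}2\|z^k-\hat x^k\|^2 .$$
From the strong convexity of $Q(\cdot,\hat v^{k+1};w^{k+1})$,
$$H\mathcal L(z^{k+1},\hat v^{k+1})\ge\Psi_{k+1}+\frac g2\|z^{k+1}-\hat x^{k+1}\|^2-\frac12|y^{k+1}-\hat v^{k+1}|^2 .$$
In addition, Young's inequality gives
$$(\xi^k)^T(\hat x^k-z^{k+1})\le\frac{g-1}{2H}\|z^k-\hat x^k\|^2+\frac{g-1}2\|z^{k+1}-z^k\|^2+\frac{H+1}{2(g-1)}\|\xi^k\|^2 .$$

Insert these three bounds into (35) and use (15). The result is
$$\Big(1+\frac1H\Big)(\Psi_{k+1}-\Psi_k)\le-\frac{g\|z^{k+1}-\hat x^{k+1}\|^2+|y^{k+1}-\hat v^{k+1}|^2}{2H}+\varepsilon_k\le-\frac{r_{k+1}^2}{4H}+\varepsilon_k .$$
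Dividing by $1+1/H\in[1,2]$ proves (18).

*Proof of (19).* Write $\hat w^t=(\hat x,\hat v)$. Put $d_k=\|w^k-\hat w^t\|_G$ and $d=\max_{t\le k\le t'}d_k$. By (33) and (15),
$$H\big[\mathcal L(z^{k+1},\hat v)-\mathcal L(\hat x,y^{k+1})\big]\ge\big\langle w^t-\hat w^t,(z^{k+1}-\hat x,\ \hat v-y^{k+1})\big\rangle_G\ge-\sqrt3\,r_td_{k+1}.$$
For $t\le k<t'$, Lemma 3 with $w=\hat w^t$ therefore gives
$$\tfrac12d_{k+1}^2\le\tfrac12d_k^2+\frac{\sqrt3}Hr_td+\beta_k+\frac{\|\xi^k\|}{\sqrt{g-1}}\,d .$$

Sum from $t$ up to the index attaining $d$. With all sums below over $t\le k<t'$, put $S=\sum\|\xi^k\|/\sqrt{g-1}$. Since there are at most $2H$ terms,
$$\tfrac12d^2\le\tfrac12r_t^2+2\sqrt3\,r_td+\sum\beta_k+Sd\le\tfrac14d^2+\tfrac{49}2r_t^2+\sum\beta_k+2S^2 .$$
The Cauchy–Schwarz inequality and $g\ge4$ give $S^2\le\frac43\sum\frac{2H}g\|\xi^k\|^2$. Hence $d^2\le98r_t^2+11\sum\varepsilon_k$.

Finally, $g\|z^j-z^k\|^2\le\frac43\|w^j-w^k\|_G^2\le\frac{16}3d^2$ for $t\le j,k\le t'$. This proves (19). ∎

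## Appendix F: Proof of Lemma 6

Fix a worker $i$ and a block $s$, and put $x=z^{sH}$. Suppose that the worker starts a computation at iteration $k$ of the block, and let $u$ be as in (8).

Then $u-x$ is a subgradient of $D_i(x,\cdot)$ at $y_i^{k+1}$, and $y_i^k-y_i^{k+1}=u-z^k$. Hence
$$D_i(x,y_i^k)-D_i(x,y_i^{k+1})\ge(u-x)^T(u-z^k)=\tfrac12\|u-x\|^2+\tfrac12\|y_i^{k+1}-y_i^k\|^2-\tfrac12\|z^k-x\|^2 .$$
Smoothness of $\phi_i$ gives $D_i(x,y_i^{k+1})\le\frac\ell2\|u-x\|^2$. Therefore
$$\Big(1+\frac1\ell\Big)D_i(x,y_i^{k+1})+\tfrac12\|y_i^{k+1}-y_i^k\|^2\le D_i(x,y_i^k)+\frac{\Omega_s}{2g}.\tag{36}$$

Let $sH\le k\le(s+1)H$, and let $n_k$ be the number of computations that the worker has started in the block before iteration $k$. Iterating (36) gives
$$D_i(x,y_i^k)\le\frac\ell g\Big[(1+1/\ell)^{-n_k}B_s+\frac{\Omega_s}2\Big].\tag{37}$$
Combining (36) and (37), we get
$$\|y_i^{k+1}-y_i^k\|^2\le2\ell U_s/g\qquad\text{for every }k\text{ in block }s.\tag{38}$$

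The function $D_i(\cdot,y_i^k)$ is nonnegative and has an $\ell$-Lipschitz gradient. Its squared gradient norm is thus at most $2\ell$ times its value, and so $D_i(z^k,y_i^k)\le2D_i(x,y_i^k)+\ell\|z^k-x\|^2$. With (37), this yields
$$D_i(z^k,y_i^k)\le\frac{2\ell}g\Big[(1+1/\ell)^{-n_k}B_s+\Omega_s\Big].\tag{39}$$

At $k=(s+1)H$, Assumption 1 gives $n_k\ge H/\tau\ge4\ell$. Since $\ell\ge1$, we have $(1+1/\ell)^{4\ell}\ge16$. So (39) proves $B_{s+1}\le B_s/8+2\Omega_s$.

Now let $k$ lie in block $s$. By (39), $\beta_k\le4\epsilon\ell U_s/g$. In (14), the index $j$ lies in block $s$ or block $s-1$, or equals $-1$. By (38) and the properties of $j$, each of the four differences in (14) has norm at most $\sqrt{2\ell(U_s+U_{s-1})/g}$. At most $2\epsilon N$ workers contribute, so
$$\|\xi^k\|^2\le128\,\epsilon^2\ell\,(U_s+U_{s-1})/g .$$
Summing over the $H$ iterations of the block and using $\ell\ge1$, we obtain
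$$E_s\le(4\delta+256\delta^2)(U_s+U_{s-1})\le5\delta(U_s+U_{s-1}).\qquad∎$$
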